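\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\re}{\operatorname{Re}}

\title{The Exact Growth Rate of Maximal Invariant Set Computation for Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how many iterations are needed to compute the maximal invariant set of a Markov chain under linear safety constraints, as the steady-state safety margin $\eps$ tends to zero. For ergodic chains, Janak and A\c{c}\i{}kme\c{s}e proved that this number is finite and estimated it by $\log\eps/\log\rho$, where $\rho$ is the convergence rate. We prove matching upper and lower bounds. For every chain with algebraic entries, ergodic or not, the number is either bounded or equal to $\log\eps/\log\sigma+O(\log\log(1/\eps))$, where $\sigma\le\rho$ is an eigenvalue modulus that can be found by linear programming. For reversible chains the error is $O(1)$ and $\sigma$ is strictly smaller than $\rho$. In a swarm guidance example, the fastest mixing chain needs arbitrarily many iterations while a slower chain needs at most one.
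\end{abstract}

\section{Introduction}

\subsection{Background}

The maximal invariant set of a constrained linear system is usually computed by imposing the constraints at times $0,1,2,\dots$ until the new ones are redundant \cite{gilbert}. The last time $t^*$ that contributes a constraint governs both the cost of this computation and the size of its output. The method was applied to bounds on the distribution of a Markov chain in \cite{arapostathis}, and to general constraints $Gx\le g$ by Janak and A\c{c}\i{}kme\c{s}e \cite{janak}. They showed that $t^*$ is finite if the chain is ergodic and its stationary distribution satisfies the constraints with a margin $\eps>0$. Their proof gives the estimate $\log(\eps/\|G\|_\infty)/\log\rho$, where $\rho$ is the second largest eigenvalue modulus. They found this estimate very conservative and asked for a better one. As a heuristic for making $t^*$ small, they proposed to minimize $\rho$.

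Later work gave further sufficient conditions for termination, using an initialization based on limit sets \cite{lattice}. Upper bounds on $t^*$ have been obtained from power series and Lyapunov functions \cite{ossareh}, and for difference inclusions \cite{wang}. For one homogeneous constraint, finite determination is characterized by the results of \cite{roitman,benvenuti} on polyhedral cones. The related question of whether the iterates become empty is decided in \cite{frohn,zhao}. We know of no earlier result that identifies the rate at which $t^*$ grows as the margin shrinks.

In this paper, we find that rate. To any Markov chain and any polyhedron we associate a number $\sigma\in[0,\rho]$. If $\sigma=0$, then $t^*$ is bounded independently of the margin. Otherwise
\begin{equation}\label{eq:law}
t^*=\frac{\log\eps}{\log\sigma}+O\Big(\log\log\frac1\eps\Big)
\end{equation}
(Theorem \ref{thm:main}). The upper bound is unconditional. The lower bound always holds along a sequence of margins, and it holds for all small margins under an arithmetic assumption that every chain with algebraic entries satisfies. Examples show that this assumption cannot be dropped and that the error term cannot be improved in general. We then compute $\sigma$ by linear programming, and show that a reversible chain never has the growth rate estimated in \cite{janak}.

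Several tools are adapted from elsewhere. The upper bound writes a late constraint as a combination of earlier ones with small weights, as in \cite{ossareh}, but allows a remainder in the fast modes. The role of positive eigenvalues and the averaging of oscillating terms come from the analysis of loop termination \cite{tiwari,braverman}. Our deletion of rows is a form of facial reduction \cite{borwein}. Repairing violated rows by adding a nonnegative trajectory also appears in \cite{zhao}, where it is credited to Wang and Tan. The main step here is to show that such a repair can be made at no exponential cost (Lemma \ref{lem:cover}).

\subsection{Notation}

Vector inequalities hold entrywise, $\one$ is the all-ones vector, and $\Delta=\{x\in\mathbb R^n\mid x\ge0,\ \one^Tx=1\}$. A Markov matrix satisfies $M\ge0$ and $\one^TM=\one^T$. It is \textit{ergodic} if it is irreducible and aperiodic, and \textit{reversible} if $M\operatorname{diag}(v)$ is symmetric for some $v>0$ in $\Delta$. For an index set $J$, we write $u_J$ and $H_J$ for the corresponding entries of a vector and rows of a matrix. A nonzero complex number is \textit{cyclic} if one of its positive integer powers is a positive real number, and \textit{noncyclic} otherwise. A noncyclic eigenvalue of $M$ is \textit{resonant} if some cyclic eigenvalue has the same modulus. The largest eigenvalue modulus below $1$ is $\rho$, with $\rho=0$ if there is none. Positive constants $C$ and $c_0$ may change from line to line. They, and the constants in $O(\cdot)$, do not depend on $\eps$ or on time.

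\section{Problem Formulation}

Fix an $n\times n$ Markov matrix $M$, a matrix $G\in\mathbb R^{m\times n}$, and $g\in\mathbb R^m$. The distribution evolves by $x[k+1]=Mx[k]$. Choose an integer $p\ge1$ such that $\lambda^p>0$ for all cyclic eigenvalues $\lambda$, and put $A=M^p$. For a reversible chain, $p=2$ will do. The eigenvalues of modulus one are semisimple roots of unity, so $\Pi=\lim_{k\to\infty}A^k$ exists. The distributions whose limit points are all safe form the polytope
\[
\Delta_g=\{x\in\Delta\mid GM^r\Pi x\le g,\ 0\le r<p\},
\]
which we assume to be nonempty. For $\eps\ge0$, let
\[
\cO_t(\eps)=\{x\in\Delta_g\mid GM^kx\le g+\eps\one,\ 0\le k\le t\},
\]
and let $\cO_\infty(\eps)$ be the intersection of these sets. Since $M\Delta_g\subseteq\Delta_g$, the equality $\cO_t(\eps)=\cO_{t+1}(\eps)$ makes $\cO_t(\eps)$ invariant, and hence equal to $\cO_\infty(\eps)$. The \textit{iteration count} $t^*(\eps)$ is the least such $t$, or $\infty$ if there is none.

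If $M$ is ergodic with stationary distribution $v$, then $Gv\le g$ and $\Delta_g=\Delta$. In this case $t^*(\eps)$ is exactly the number of iterations of \cite[Algorithm 2]{janak} for the bound $g+\eps\one$. For other chains, $\Delta_g$ keeps the limit points a margin $\eps$ inside that bound, in the manner of \cite{gilbert,lattice}. The invariant set $\cO_\infty(\eps)$ then lies between the maximal invariant sets for $g$ and for $g+\eps\one$. Margins $\eps d$ with a fixed $d>0$ are covered by rescaling the constraints.

To define the growth rate, collect $p$ consecutive slacks and the simplex constraints in one matrix,
\[
H=\begin{bmatrix} g\one^T-G\\ \vdots\\ (g\one^T-G)M^{p-1}\\ I\end{bmatrix}.
\]
Its first $pm$ rows are the \textit{safety rows}. All rows are nonnegative on the polytope $\cL=\{\xi\in\Delta_g\mid\Pi\xi=\xi\}$. A safety row $i$ is \textit{active} if the face $F_i=\{\xi\in\cL\mid H_i\xi=0\}$ is nonempty. In that case, $R_i$ is the set of rows of $H$ that vanish on all of $F_i$. For an ergodic chain, each $R_i$ is simply the set of rows that vanish at $v$.

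For $s\ge0$, let $V_s$ be the real invariant subspace of $M$ that belongs to the eigenvalues with $s<|\lambda|<1$. A set of rows $R$ is \textit{finitely determined on $V_s$} if there is an $N$ such that, for all $e\in V_s$,
\begin{equation}\label{eq:fd}
H_RA^ke\ge0\ \ (0\le k<N)\ \Longrightarrow\ H_RA^Ne\ge0 .
\end{equation}
This property is preserved when $s$ increases, and it holds on $V_\rho=\{0\}$. The \textit{critical modulus} $\sigma$ is the least $s\ge0$ such that $R_i$ is finitely determined on $V_s$ for every active row $i$. Because $V_s$ changes only at eigenvalue moduli, the minimum exists and is either zero or such a modulus.

One part of the main theorem uses the following assumption.

\begin{assumption}\label{as:dio}
For every resonant eigenvalue $\lambda$, the number $\zeta=\lambda/|\lambda|$ satisfies
\begin{equation}\label{eq:dio}
|\zeta^d-1|\ge c_0d^{-C}\quad\text{for all integers }d\ge1 .
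\end{equation}
\end{assumption}

By Baker's theorem \cite{baker}, \eqref{eq:dio} holds for every algebraic $\zeta$ of modulus one that is not a root of unity. Assumption \ref{as:dio} therefore holds whenever $M$ has algebraic entries. It is vacuous for reversible chains, and it places no condition on $G$ or $g$.

\section{Iteration Count Analysis}

A lower bound on $t^*$ requires a trajectory that is safe for a long time and then violates a constraint by more than $\eps$. We first construct such trajectories for a general linear system with homogeneous constraints. We then apply the construction to Markov chains, and finally use it to compute $\sigma$.

\subsection{General Linear Trajectories}\label{sec:general}

Let $R$ be a finite set of rows. Let $\cY$ be a real vector space of sequences $y:\mathbb Z\to\mathbb R^R$ that has dimension at most $n$ and is invariant under the shift $(Sy)[k]=y[k+1]$. For $J\subseteq R$, let $\cY_J=\{y_J\mid y\in\cY\}$. By the Cayley--Hamilton theorem, $\|y\|=\max_{0\le k<n}\|y[k]\|_\infty$ is a norm on each of these spaces.

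The eigenvalues of $S$ on $\cY$ are called \textit{bases}. Every $y\in\cY_J$ has a unique expansion
\begin{equation}\label{eq:exp}
y[k]=\sum_\lambda P_\lambda(k)\lambda^k
\end{equation}
over the bases, with vector polynomials $P_\lambda$, and each term lies in the complexification of $\cY_J$. The operator $S-\mu$ lowers the degree of $P_\mu$ by one and multiplies its leading coefficient by $\mu\deg P_\mu$. For $\lambda\ne\mu$, it multiplies the leading coefficient of $P_\lambda$ by $\lambda-\mu$. In particular, if $c$ is the leading coefficient of $P_\lambda$, then $\re(\gamma c\lambda^k)\in\cY_J$ for all $\gamma\in\mathbb C$. Throughout this subsection, \textit{every base has modulus at least one and is either positive or noncyclic}.

As in \eqref{eq:fd}, $J$ is \textit{finitely determined} if, for some $N$, every $y\in\cY_J$ that is nonnegative at $N$ consecutive times is also nonnegative at the next time.

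A \textit{nonnegative mode} on $J$ is a sequence $u\nu^k\in\cY_J$ with $\nu>0$, $u\ge0$, and $u\ne0$. It \textit{reduces} $J$ to the smaller set $Z(u)=\{j\in J\mid u_j=0\}$. A set is \textit{reachable} if it arises from $R$ by zero or more reductions.

An \textit{obstruction} on $J$ at row $i$ consists of a nonnegative mode $u\nu^k$ on $J$ with $u_i>0$, together with an element of $\cY_J$ of one of the following types, where $Z=Z(u)$:
\begin{enumerate}
\item[(a)] $a\mu^k$, with $\mu>\nu$, $a_Z\ge0$, and $a_i<0$;
\item[(b)] $(a+kb)\nu^k$, with $a_Z\ge0$, $b_Z=0$, and $b_i<0$;
\item[(c)] $\re(c\lambda^k)$, with $\lambda\notin\mathbb R$, $|\lambda|\ge\nu$, $c_Z=0$, and $c_i\ne0$.
\end{enumerate}
In each type, the mode can hide a violation in the second sequence for an arbitrarily long time. The first lemma shows that nothing else prevents finite determination.

\begin{lemma}\label{lem:none}
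If no reachable set has an obstruction, then $R$ is finitely determined.
\end{lemma}

\begin{proof}
We prove two claims for all reachable $J$, by induction on $|J|$. Both are trivial for $J=\emptyset$.

\textit{Claim 1: if $y\in\cY_J$ and $y[k]\ge0$ for all $k<0$, then $y$ is a (possibly empty) sum of nonnegative modes.}

Suppose $y\ne0$. Let $\nu$ be the smallest modulus that occurs in \eqref{eq:exp}, and let $r$ be the largest degree that occurs at this modulus. As $k\to-\infty$,
\[
\frac{y[k]}{|k|^r\nu^k}=\sum_{|\zeta|=1}c_\zeta\zeta^k+o(1),
\]
where the sum is finite and some $c_\zeta$ is nonzero. Multiplying by $\zeta^{-k}$ and averaging over $-N\le k<0$ gives $c_\zeta$ in the limit $N\to\infty$. The left side is nonnegative, so $|c_\zeta|\le c_1$ entrywise. Hence $u=c_1$ is nonnegative and nonzero. Up to sign it is the leading coefficient of $P_\nu$, so $u\nu^k$ is a nonnegative mode.

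Apply the induction hypothesis on $Z=Z(u)$. It shows that $(P_\lambda)_Z$ is zero for nonreal $\lambda$, and is a nonnegative constant for positive $\lambda$. We now examine the terms of \eqref{eq:exp} on all of $J$.

If $\lambda$ is nonreal and $P_\lambda\ne0$, its leading coefficient gives an obstruction of type (c). If $\mu>\nu$ and $\deg P_\mu\ge1$, the leading coefficient vanishes on $Z$, so it or its negative gives type (a). Thus $P_\mu$ is constant, and it is nonnegative because a negative entry would again give type (a).

It remains to treat $P_\nu$, which satisfies $P_\nu(k)+o(1)\ge0$ as $k\to-\infty$. If $r\ge2$, applying $(S-\nu)^{r-1}$ to $P_\nu(k)\nu^k$ gives $(a+kb)\nu^k$ with $a_Z=b_Z=0$ and $b\ne0$. This sequence or its negative is of type (b). If $r=1$, then $P_\nu(k)=a+kb$ with $a_Z\ge0$, $b_Z=0$, $b\le0$, and $b\neq0$, which is also of type (b). So $r=0$ and $P_\nu=u$, which proves the claim.

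\textit{Claim 2: $J$ is finitely determined.}

Otherwise there is a row $i$ such that, for arbitrarily large $N$, some $y^N\in\cY_J$ of norm one is nonnegative for $-N\le k<0$ and has $y^N_i[0]<0$. A limit point $y\ne0$ of these sequences is a sum of nonnegative modes by Claim 1. Since $y_i[0]\le0$, each of these modes vanishes in row $i$, and so reduces $J$ to a set containing $i$. That set is finitely determined by induction, which contradicts the existence of $y^N$ for large $N$.
\end{proof}

An obstruction on $J$ says nothing about the rows that were deleted on the way to $J$. These could be repaired by adding back the deleting modes one at a time, but the required multiples may be exponentially large. The next lemma avoids this by changing the obstruction whenever it would happen.

A \textit{cover} of $U\subseteq R$ is a pair $(J,z)$ such that $J\subseteq U$ has an obstruction, $z\in\cY$ involves only positive bases, $z_J=0$, and $z_j[k]\ge1$ for all $j\in U\setminus J$ and $k\ge0$.

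\begin{lemma}\label{lem:cover}
If some reachable set has an obstruction, then $R$ has a cover.
\end{lemma}

\begin{proof}
A set $J$ with an obstruction has the cover $(J,0)$. It therefore suffices to undo one reduction. Let $u\nu^k$ be a nonnegative mode on $U$, and let $(J,z)$ be a cover of $Z=Z(u)$.

Suppose first that $z_j[k]/\nu^k$ is bounded below on $k\ge0$ for every $j\in U\setminus Z$. Extend $u\nu^k$ to an element of $\cY$, and let $\hat u$ be the term of that element with base $\nu$. Since $\nu\ge1$, the pair $(J,z+\alpha\hat u)$ covers $U$ for large $\alpha$.

Now suppose that one of these ratios is unbounded below. Say that a nonzero row of $z$ has \textit{order} $(\mu,r)$ if its leading term as $k\to+\infty$ is a multiple of $k^r\mu^k$, and compare orders lexicographically. Among the rows in $U$ with a negative leading coefficient, choose a row $i$ of largest order $(\mu,r)$. No such row lies in $Z$, so $u_i>0$. By supposition, $(\mu,r)>(\nu,0)$.

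Let $J'$ consist of the rows in $U$ where $z$ vanishes or has order at most $(\mu,r)$. Let $\tilde z$ be the sum of the terms of $z$ with base at least $\mu$. The sequence $(S-\mu)^{r+1}\tilde z$ vanishes on $J'$ and has a positive leading coefficient in every row of $U\setminus J'$. All of its bases are at least one. After a shift and a positive scaling, it becomes a sequence $z'$ that vanishes on $J'$ and is at least $1$ on $U\setminus J'$ for $k\ge0$.

To see that $(J',z')$ covers $U$, we find an obstruction on $J'$. On these rows, $\tilde z[k]=P(k)\mu^k$ with $\deg P=r$. The entry $P_i$ has degree $r$ and a negative leading coefficient. For $j\in J'\cap Z$, the entry $P_j$ is zero or has a positive leading coefficient.

If $\mu>\nu$, then $u\nu^k$ and $(S-\mu)^r\tilde z$, restricted to $J'$, form an obstruction of type (a).

If $\mu=\nu$, then $r\ge1$, and $(S-\nu)^{r-1}\tilde z$ equals $(a+kb)\nu^k$ on $J'$, with $b_i<0$. For each $j\in J'\cap Z$, either $b_j>0$, or $b_j=0$ and $a_j\ge0$. For large $\alpha$, the sequence $(b+\alpha u_{J'})\nu^k$ is a nonnegative mode on $J'$ with zero set $\{j\in J'\cap Z\mid b_j=0\}$. Together with $(a+kb)\nu^k$, it forms an obstruction of type (b).
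\end{proof}

A cover produces late violations from small initial conditions. Call a nonreal base \textit{resonant} if its modulus is also a base.

\begin{lemma}\label{lem:late}
Suppose that some reachable set has an obstruction. Then for every large $t$ there are $y\in\cY$ and $\beta(t)>0$ with
\begin{equation}\label{eq:late}
\begin{gathered}
y[k]\ge0\ \ (0\le k<t),\qquad \min_j y_j[t]\le-1,\\
\|y\|\le\beta(t),
\end{gathered}
\end{equation}
where:
\begin{enumerate}
\item $\beta(t)\le t^C$ for infinitely many $t$;
\item $\beta(t)\le t^C$ for all large $t$, if $\lambda/|\lambda|$ satisfies \eqref{eq:dio} for every resonant base $\lambda$;
\item $\beta(t)\le C$, if $S$ is diagonalizable and no base is resonant.
\end{enumerate}
In particular, $R$ is not finitely determined.
\end{lemma}

\begin{proof}
Let $(J,z)$ be a cover of $R$. From the obstruction on $J$ we first construct $w\in\cY_J$ such that
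\begin{equation}\label{eq:w}
w[k]\ge0\ \ (-t\le k<0),\qquad\min_{j\in J}w_j[0]\le-1 .
\end{equation}

\textit{Type (a), or type (c) with $|\lambda|>\nu$.} The sum of the two sequences in the obstruction is nonnegative for all sufficiently negative $k$. Its row $i$ is negative at some time; for type (c), this holds because the powers of $\lambda/|\lambda|$ are dense in the unit circle. Shift the first time with a negative entry to $0$, and scale. The resulting $w$ does not depend on $t$.

\textit{Type (b).} The function $\phi(k)=\min_{j\in J\setminus Z}(a_j+kb_j)/u_j$ is eventually affine, with slope $-\kappa<0$. For large $t$, we thus have $\phi(k)\ge\phi(t-1)$ for $0\le k<t$, and $\phi(t)=\phi(t-1)-\kappa$. A fixed multiple of
\[
\big(a+(k+t)b-\phi(t-1)u\big)\nu^k
\]
satisfies \eqref{eq:w}, and its norm is $O(t)$.

\textit{Type (c) with $|\lambda|=\nu$.} Here $\lambda$ is resonant. Put $\zeta=\lambda/\nu$, $q=|J|$, and
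\[
\eta=\min_{1\le d\le qt}|\zeta^d-1|>0 .
\]
Let $\gamma_j=c_j/u_j$ for $j\in J\setminus Z$, with $c$ scaled so that $\max_j|\gamma_j|=1$, and let $B=\{j\mid|\gamma_j|=1\}$. We claim that some $h\in B$ satisfies
\begin{equation}\label{eq:sep}
|\gamma_j\zeta^k-\gamma_h|\ge\eta/q\quad(j\in B,\ -t\le k<0).
\end{equation}
If not, every $h\in B$ has a successor $j\in B$ with $|\gamma_j\zeta^k/\gamma_h-1|<\eta/q$ for some such $k$. The successor map has a cycle of length at most $q$. Multiplying the unit numbers $\gamma_j\zeta^k/\gamma_h$ around it gives $|\zeta^{-d}-1|<\eta$ for some $1\le d\le qt$, a contradiction.

Let $\kappa$ be the least of $\eta^2/(2q^2)$ and the numbers $1-|\gamma_j|$ with $j\in J\setminus(Z\cup B)$. By \eqref{eq:sep}, $\re(\bar\gamma_h\gamma_j\zeta^k)\le1-\kappa$ for all $j\in J\setminus Z$ and $-t\le k<0$. Therefore
\[
w[k]=\frac{(1-\kappa)u\nu^k-\re(\bar\gamma_hc\lambda^k)}{\kappa u_h}
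\]
satisfies \eqref{eq:w}, with $w_h[0]=-1$ and $\|w\|=O(\eta^{-2})$.

Under \eqref{eq:dio}, this norm is polynomially bounded in $t$. Without \eqref{eq:dio}, let $Q$ run through the denominators of the continued fraction convergents of the irrational number $\arg\zeta/2\pi$. Their best approximation property gives $|\zeta^d-1|\ge2/Q$ for $1\le d<Q$. Hence $\eta\ge c_0/t$ for the infinitely many values $t=\lfloor(Q-1)/q\rfloor$.

\textit{The remaining rows.} Extend $w$ to $\hat w\in\cY$ by a fixed linear right inverse of the restriction map, and put $W=\max_{-t\le k\le0}\|\hat w[k]\|_\infty$. The spectral radius of $S^{-1}$ is at most one. Thus $W\le Ct^n\|w\|$, and $W\le C\|w\|$ if $S$ is diagonalizable. Define
\[
y[k]=\hat w[k-t]+Wz[k].
\]
On $J$, this sequence is a shift of $w$. Outside $J$, it is nonnegative for $0\le k\le t$. For $t\ge n$ its norm is at most $\beta(t)=W(1+\|z\|)$. This proves \eqref{eq:late} and the first two bounds. Under the hypothesis of the third, only the first of the three constructions can occur, so $W$ is bounded.
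\end{proof}

\subsection{Markov Chains with Polyhedral Constraints}

Let $R$ be a set of rows of $H$, let $s\ge0$, and let $\theta>0$ be no larger than any eigenvalue modulus of $M$ on $V_s$. Since $A$ is invertible on $V_s$, we can define
\begin{equation}\label{eq:Y}
\cY(R,s)=\{(\theta^{-pk}H_RA^ke)_{k\in\mathbb Z}\mid e\in V_s\}.
\end{equation}
The bases of this space are among the numbers $(\lambda/\theta)^p$, where $\lambda$ is an eigenvalue on $V_s$. By the choice of $p$, the hypotheses of Section \ref{sec:general} hold, and every resonant base comes from a resonant eigenvalue. If $M$ is diagonalizable, then so is $S$. The factor $\theta^{-pk}$ changes no signs, so Lemmas \ref{lem:none} and \ref{lem:late} give the criterion
\begin{equation}\label{eq:crit}
\begin{gathered}
R\text{ is finitely determined on }V_s\ \Longleftrightarrow\\
\text{no reachable set of }\cY(R,s)\text{ has an obstruction.}
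\end{gathered}
\end{equation}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $M$ be any Markov matrix, and let $\sigma$ be the critical modulus of $(M,G,g)$. If $\sigma=0$, then $\sup_{\eps\ge0}t^*(\eps)<\infty$. If $\sigma>0$, then $t^*(0)=\infty$, and the following statements hold as $\eps\to0$, with $\Lambda=\log\eps/\log\sigma$.
\begin{enumerate}
\item $t^*(\eps)\le\Lambda+O(\log\Lambda)$, and $t^*(\eps)\ge\Lambda-O(\log\Lambda)$ along some sequence $\eps\to0$.
\item Under Assumption \ref{as:dio}, and in particular if $M$ has algebraic entries,
\[
t^*(\eps)=\Lambda+O(\log\Lambda).
\]
\item If $M$ is diagonalizable and has no resonant eigenvalue, and in particular if $M$ is reversible,
\[
t^*(\eps)=\Lambda+O(1).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(Upper bound) Let $x\in\cO_{pt-1}(\eps)$, and write $x=\xi+e$ with $\xi=\Pi x\in\cL$. With $\delta=H\xi\ge0$, we have
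\begin{equation}\label{eq:past}
HA^kx=\delta+HA^ke\ge-\eps\one\qquad(0\le k<t).
\end{equation}
We seek a value of $t$ for which the safety rows also satisfy this inequality at $k=t$. It then follows that $t^*(\eps)\le pt-1$.

If row $i$ is not active, $\delta_i$ has a positive lower bound on $\cL$, while $A^te\to0$ uniformly in $x$. The row is therefore satisfied for all $t$ above a threshold that does not depend on $\eps$.

Let row $i$ be active. At every vertex of $\cL$ where $H_i$ vanishes, all rows of $R_i$ vanish. Hence there is a constant $D\ge1$ such that $\delta_j\le D\delta_i$ for all $j\in R_i$ and $\xi\in\cL$. By \eqref{eq:past},
\begin{equation}\label{eq:past2}
H_jA^ke\ge-D(\delta_i+\eps)\qquad(j\in R_i,\ 0\le k<t).
\end{equation}
Take $N$ as in \eqref{eq:fd} for $R_i$ and $V_\sigma$. Iterating \eqref{eq:fd} and applying Farkas' lemma shows that, for each $l\ge N$, there are weights $\omega_{jk}\ge0$ such that
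\[
E=H_iA^l-\sum_{j\in R_i}\sum_{k=0}^{N-1}\omega_{jk}H_jA^k
\]
vanishes on $V_\sigma$. By Carath\'eodory's theorem, the rows with positive weight can be chosen linearly independent on $V_\sigma$. There are finitely many such choices, so $\sum\omega_{jk}$ is at most a constant times the norm of $H_iA^l$ on $V_\sigma$. This norm tends to zero, and we fix $l$ with $\sum\omega_{jk}\le1/(2D)$.

For $t\ge l$, apply $E$ to $A^{t-l}e$ and use \eqref{eq:past2} to obtain
\begin{align*}
H_iA^tx&\ge\delta_i-\tfrac12(\delta_i+\eps)-|EA^{t-l}e|\\
&\ge-\tfrac12\eps-|EA^{t-l}e|.
\end{align*}
It suffices that $|EA^{t-l}e|\le\eps/2$. The vector $e$ ranges over a bounded subset of $\ker\Pi$, and only its components with eigenvalue modulus at most $\sigma$ contribute to this remainder. If $\sigma=0$, the remainder is zero for $t\ge l+n$, which gives a bound independent of $\eps\ge0$. If $\sigma>0$, it is at most $Ct^n\sigma^{pt}$, so we can take $pt=\Lambda+O(\log\Lambda)$. If $M$ is diagonalizable, it is at most $C\sigma^{pt}$, and we can take $pt=\Lambda+O(1)$.

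(Lower bound) Let $\sigma>0$, and choose $s\in(0,\sigma)$ with no eigenvalue modulus in $(s,\sigma)$. For some active $i$, the set $R=R_i$ is not finitely determined on $V_s$. Form $\cY(R,s)$ with $\theta=\sigma$. By \eqref{eq:crit}, Lemma \ref{lem:late} applies. For each large $t$, it provides a sequence $y$ satisfying \eqref{eq:late}. A fixed linear right inverse of the map in \eqref{eq:Y} then gives $e\in V_s$ with
\[
H_RA^ke=\sigma^{pk}y[k],\qquad\|e\|_\infty\le C\beta(t).
\]

Fix $\xi$ in the relative interior of $F_i$. Then $H_R\xi=0$, and $H_j\xi>0$ for all $j\notin R$. Put
\[
x=\xi+c_0e/\beta(t).
\]
The powers of $A$ are bounded. For a small constant $c_0$, every row outside $R$ therefore satisfies $H_jA^kx\ge0$ for all $k\ge0$. The rows in $R$ do so for $0\le k<t$. Since $H$ contains the identity matrix, $x\ge0$. Also $\Pi x=\xi$, so $\one^Tx=\one^T\xi=1$ and $x\in\Delta_g$. Thus $x\in\cO_{pt-1}(0)$.

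Some entry of $HA^tx$ is at most $-c_0\sigma^{pt}/\beta(t)$. It belongs to a safety row, because $A^tx\ge0$. We conclude that
\begin{equation}\label{eq:lower}
0\le\eps<c_0\sigma^{pt}/\beta(t)\ \Longrightarrow\ t^*(\eps)\ge pt .
\end{equation}
In particular, $t^*(0)=\infty$. For statement 1, take $\eps=\frac12c_0\sigma^{pt}t^{-C}$ for the infinitely many $t$ with $\beta(t)\le t^C$. Under Assumption \ref{as:dio}, this bound on $\beta$ holds for all large $t$, so \eqref{eq:lower} applies with $t=\lfloor(\Lambda-C'\log\Lambda)/p\rfloor$ for a large constant $C'$. Under the hypothesis of statement 3, $\beta$ is bounded, and \eqref{eq:lower} applies with $t=\lfloor(\Lambda-C')/p\rfloor$.
\end{proof}

The theorem shows that $\sigma$ does not depend on the choice of $p$. The termination result of \cite{janak} is the special case in which $M$ is ergodic and $Gv<g$: no row is active, so $\sigma=0$. The next corollary shows that $\sigma=\rho$ is exceptional.

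\begin{corollary}\label{cor:strict}
If $\sigma>0$, then $\sigma$ is the modulus of a cyclic eigenvalue. If $\sigma=\rho>0$, then some eigenvalue of modulus $\rho$ is resonant or defective. Hence $\sigma<\rho$ for every reversible chain with $\rho>0$, whatever the constraints.
\end{corollary}

\begin{proof}
Take $R$, $s$, and $\theta=\sigma$ as in the lower bound, and consider a series of reductions that ends at an obstruction. If no cyclic eigenvalue has modulus $\sigma$, then all positive bases exceed one, so every base used in the reductions and the obstruction has modulus greater than one. All the sequences involved then come from $V_\sigma$. By \eqref{eq:crit}, this contradicts the definition of $\sigma$.

Now let $\sigma=\rho>0$, and suppose that no eigenvalue of this modulus is resonant or defective. One of them is cyclic, so all of them are, and $A=\rho^pI$ on $V_s$. Then \eqref{eq:fd} holds on $V_s$ with $N=1$, a contradiction.
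\end{proof}

\begin{remark}
The error term in statement 2 cannot be reduced, and Assumption \ref{as:dio} cannot be omitted. To see this, note that any real matrix, multiplied by a small $\theta\in(0,1/4]$, is similar to the restriction of a positive Markov matrix to $\{e\mid\one^Te=0\}$. One simply adds a small perturbation to $v\one^T$, as in \cite{vahanwala}. Take one constraint with $g=Gv$, and write $f[k]=GM^k(x-v)$.

A Jordan block gives $f[k]=(a+kb)\theta^k$, where $(a,b)$ ranges over a bounded neighborhood of zero. Here $\sigma=\theta$, by an obstruction of type (b). For $t\ge2$,
\[
f[t]=\frac{\theta t}{t-1}f[t-1]-\frac{a\theta^t}{t-1}.
\]
Thus $t^*(\eps)<t$ once $C\theta^t/t\le\eps$, which gives $t^*(\eps)\le\Lambda-\log\Lambda/\log(1/\theta)+O(1)$.

The eigenvalues $\theta,\theta\zeta,\theta\bar\zeta$, with $|\zeta|=1$, give $f[k]=(a+\re(c\zeta^k))\theta^k$. Choose a noncyclic $\zeta$ such that $|\zeta^Q-1|\le2^{-Q^2}$ for infinitely many $Q$. Again $\sigma=\theta$, now by type (c). But $f[Q]\le\theta^Qf[0]+C2^{-Q^2}$. For $\eps=2C2^{-Q^2}$ we get $t^*(\eps)<Q=O(\sqrt\Lambda)$.
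\end{remark}

For ergodic chains, the lower bound also applies to the size of any description of the invariant set by linear inequalities in $x$.

\begin{proposition}\label{prop:facets}
Let $M$ be ergodic, $n\ge2$, and $\eps>0$. The number of facets of $\cO_\infty(\eps)$ lies between $t^*(\eps)+1$ and $n+m(t^*(\eps)+1)$. It is therefore bounded if $\sigma=0$, and of exact order $\log(1/\eps)$ if $\sigma>0$ and Assumption \ref{as:dio} holds.
\end{proposition}

\begin{proof}
The upper bound counts the defining inequalities. For the lower bound, work in $\{e\mid\one^Te=0\}$, where $P=\cO_\infty(\eps)-v$ is an invariant polytope with $0$ in its interior. Normalize all inequalities to the form $\varphi e\le1$. Let $\Phi_0$ be the set of functionals $\varphi$ that define $\cO_0(\eps)-v$, and let $\Phi$ be the set that define the facets of $P$. Then $\Phi$ is the vertex set of the polar $P^\circ$, and $P^\circ M\subseteq P^\circ$.

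Each $\varphi\in\Phi\setminus\Phi_0$ comes from a constraint at a positive time, so $\varphi=\psi M$ for some $\psi\in P^\circ$. Write $\psi$ as a convex combination of $\Phi$. Since $\varphi$ is a vertex, $\varphi=\varphi'M$ for some $\varphi'\in\Phi$. Repeating this step never revisits a functional, because $\varphi'=\varphi'M^k$ with $k\ge1$ forces $\varphi'=0$. We thus reach $\Phi_0$ within $|\Phi|-1$ steps. Every facet inequality is then imposed by time $|\Phi|-1$, so $t^*(\eps)\le|\Phi|-1$.
\end{proof}

\subsection{Algorithm for the Critical Modulus}

There may be exponentially many reachable sets in \eqref{eq:crit}. Algorithm \ref{alg:sigma} examines only one of them for each row.

\begin{algorithm}
\caption{Critical modulus of $(M,G,g)$}
\label{alg:sigma}
\begin{algorithmic}
\For{$s=0$ and each eigenvalue modulus $s<1$, in increasing order}
\For{each active row $i$ and each $j\in R_i$}
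\State $\cY\gets\cY(R_i,s)$, \ $T\gets R_i$
\While{$T$ has a nonnegative mode with $u_j=0$}
\State $T\gets Z(u)$
\EndWhile
\For{each base $\nu$ of a nonnegative mode on $T$}
\State choose such a mode of largest support
\State test it for an obstruction at row $j$
\EndFor
\EndFor
\If{no obstruction was found for this $s$}
\State \Return $s$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Algorithm \ref{alg:sigma} returns $\sigma$. Given $p$ and a Jordan decomposition of $M$, it solves linear feasibility problems whose number and dimensions are polynomial in $n$ and $pm$.
\end{proposition}

\begin{proof}
Every obstruction that the algorithm finds lies on a reachable set. Conversely, let a reachable set $J$ have an obstruction at row $j$, and let $T$ be the final set computed for this row. Every mode used in reducing $R_i$ to $J$ vanishes in row $j$. If $T$ is contained in the set on which such a mode is defined, the stopping rule forces the mode to vanish on all of $T$. By induction, $T\subseteq J$.

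The obstruction therefore restricts to $T$. It remains an obstruction when its mode is replaced by one with the same base and a larger support, since this only shrinks $Z$. So the algorithm finds an obstruction, and correctness follows from \eqref{eq:crit}.

For a fixed base, the possible coefficients $u$, $a$, $(a,b)$, and $c$ form linear spaces that can be read from the Jordan decomposition. By homogeneity, each test is a linear feasibility problem. A mode of largest support is found by solving one such problem per row and adding the solutions. The sets $R_i$ are also found by linear programming, and each pass through the while loop deletes a row.
\end{proof}

For one constraint on a reversible chain, $\sigma$ can be read from the spectrum. The conditions below for $\sigma=0$ are of the kind given in \cite{roitman,benvenuti}.

\begin{corollary}\label{cor:one}
Let $M$ be ergodic and reversible, with $m=1$ and $g=Gv$. Let $\mathcal E$ be the set of eigenvalues other than $0$ and $1$ that have an eigenvector not annihilated by $G$, and let $\mu$ be the largest modulus in $\mathcal E$. If both $\mu$ and $-\mu$ lie in $\mathcal E$, then $\sigma$ is the largest modulus in $\mathcal E$ below $\mu$. Otherwise, $\sigma$ is the largest positive element of $\mathcal E$ below $\mu$. In either case, $\sigma=0$ if there is no such element.
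\end{corollary}

\begin{proof}
Take $p=2$, so that $R=\{1,2\}$. Then $\cY(R,s)$ is spanned by the sequences $(1,\lambda)^T(\lambda/\theta)^{2k}$ with $\lambda\in\mathcal E$ and $|\lambda|>s$. Only type (a) can occur, and it requires two distinct moduli.

Suppose that $\pm\mu\in\mathcal E$ and $s<\mu$. The mode with $u=(1,0)^T$ reduces $R$ to $\{2\}$. On this row every base occurs with both signs, so there is an obstruction exactly when a second modulus is present.

In the other case, any $\lambda\in\mathcal E$ with $s<\lambda<\mu$ gives an obstruction with $u=(1,\lambda)^T$ and $a=-(1,\pm\mu)^T$. If there is no such $\lambda$, the only possible nonnegative modes on $R$ have $u$ proportional to $(1,\mu)^T$. They have the largest base and reduce $R$ to the empty set, so there is no obstruction.
\end{proof}

\section{Implications for Markov Chain Synthesis}

The semidefinite program in \cite{janak} minimizes $\rho$ over reversible chains with a given graph and stationary distribution. By Corollary \ref{cor:strict}, $\rho$ is never the number that sets the growth rate in \eqref{eq:law} for such chains. The following bound makes this explicit at every margin. In it, the spectral gap $1-\rho$ enters only through a logarithm.

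\begin{proposition}\label{prop:rev}
Let $M$ be ergodic and reversible. Let $\tau$ be the largest eigenvalue modulus below $\rho$, or zero if there is none. Put $\gamma=\max_{i,j}|G_{ij}|$ and $v_{\min}=\min_jv_j$. Then $t^*(\eps)\le k+1$ for every integer $k\ge1$ such that
\[
\gamma\tau^k\le\eps(1-\rho^2)\sqrt{v_{\min}} .
\]
\end{proposition}

\begin{proof}
The matrix $M$ is self-adjoint for the norm $\|e\|_v^2=\sum_je_j^2/v_j$. For $x\in\Delta$, the vector $e=x-v$ is orthogonal to $v$ and satisfies $\|e\|_v\le v_{\min}^{-1/2}$. On the orthogonal complement of $v$, the operator $(M^2-\rho^2I)M^k$ has norm at most $\tau^k$. By the Cauchy--Schwarz inequality, $|G_iw|\le\gamma\|w\|_1\le\gamma\|w\|_v$ for all $w$. Hence
\[
G_iM^{k+2}e\le\rho^2G_iM^ke+(1-\rho^2)\eps .
\]
Put $d_i=g_i+\eps-G_iv$, so that $d_i\ge\eps$. If $x\in\cO_{k+1}(\eps)$, then $G_iM^ke\le d_i$, and therefore $G_iM^{k+2}e\le d_i$. Thus $x\in\cO_{k+2}(\eps)$.
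\end{proof}

When the margin is small and the aim is a short description of the safe set, candidate chains should therefore be compared by $\sigma$. For reversible chains $p=2$, so Algorithm \ref{alg:sigma} does this with polynomially many linear programs. The next section shows that $\sigma$ and $\rho$ can rank two designs in opposite orders.

\section{Example}

Consider a swarm that must spread uniformly over a corridor of five bins. The middle bin is narrow, and its density must satisfy $x_3[k]\le1/5+\eps$. For $0<\alpha\le1/2$, let the agents follow the ergodic, reversible chain
\[
M_\alpha=\begin{bmatrix}
1-\alpha&\alpha&0&0&0\\
\alpha&\frac12-\alpha&\frac12&0&0\\
0&\frac12&0&\frac12&0\\
0&0&\frac12&\frac12-\alpha&\alpha\\
0&0&0&\alpha&1-\alpha
\end{bmatrix}.
\]
We have $x_3[k+1]=(x_2[k]+x_4[k])/2$. Eliminating $x_1+x_5$ by $\one^Tx=1$ shows that the excess density $f[k]=x_3[k]-1/5$ obeys
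\begin{equation}\label{eq:rec}
f[k+2]=\big(\tfrac12-2\alpha\big)f[k+1]+\tfrac{1-\alpha}{2}f[k].
\end{equation}
The pair $(f[0],f[1])$ ranges over a neighborhood of zero. So the set $\mathcal E$ of Corollary \ref{cor:one} consists of the two characteristic roots of \eqref{eq:rec}.

Among symmetric chains on this path, $M_{1/2}$ has the smallest $\rho$, namely $\cos(\pi/5)\approx0.809$ \cite{boyd}. It is thus optimal for the design criterion of \cite{janak}. Its roots are $(-1\pm\sqrt5)/4$, so $\sigma=(\sqrt5-1)/4\approx0.309$. Theorem \ref{thm:main} gives
\[
t^*(\eps)=\frac{\ln(1/\eps)}{\ln(1+\sqrt5)}+O(1).
\]
The coefficient of $\ln(1/\eps)$ is about $0.85$, whereas the estimate based on $\rho$ has a coefficient of about $4.72$. By Proposition \ref{prop:facets}, the number of facets also grows without bound.

For the slower chain $M_{1/4}$, equation \eqref{eq:rec} reads $f[k+2]=\frac38f[k]$. Hence $t^*(\eps)\le1$ for every $\eps\ge0$, and two inequalities within $\Delta$ describe the maximal invariant set. Minimizing $\rho$ can therefore miss the smallest iteration count by an unbounded factor.

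\section{Conclusion}

We have determined how the iteration count of the maximal invariant set computation grows as the safety margin tends to zero, without assuming ergodicity. The count is either bounded or, under an arithmetic condition that holds for all algebraic transition matrices, asymptotic to $\log\eps/\log\sigma$. The critical modulus $\sigma$ is computable by linear programming. For reversible chains the formula is exact up to an additive constant, and the growth is always slower than the convergence rate suggests. How to minimize $\sigma$ efficiently over the chains on a given graph remains open.

\end{document}
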